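# The Instability of Tax Adjustment for Heterogeneous Selfish Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the edge taxes that make selfish routing efficient can be found by trial and error. Cole, Dodis, and Roughgarden [2] proved that such taxes exist even when users value time and money differently. Their proof applies Brouwer's theorem to an update map, which raises the tax on each edge by the relative excess of its flow over the optimal flow.

For identical users, iterating this update with small steps is gradient ascent, and it converges. We ask how much heterogeneity this convergence survives. For acyclic single-commodity networks with increasing affine latency functions, we prove the following.

- For every small ε > 0, there is a network with O(log(1/ε)) edges and two user types, of sensitivities 1 and 1+ε, on which the iteration fails to converge to the optimal flow. It fails from almost every starting point, however small the steps. If taxes are truncated as in the original map, it fails from almost every starting point near a suitable optimal tax.

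- For local convergence this size is best possible. Suppose there are m edges and k types whose sensitivities lie within a factor $1+(6k)^{-m}$. Then every optimal tax near which the equilibrium flow is affine attracts the small-step iteration, whatever the latency coefficients.

- Consider any smooth finite-memory rule by which each edge sets its tax from its own data. Suppose it is stable at positive optimal taxes in all two-type networks, with arbitrary traffic rates. Then, to first order, it must respond to excess *latency*, and in exactly the same way on every edge.

## 1 Introduction

**Edge Pricing by Trial and Error.** Selfish users of a congested network generally fail to minimize the total travel time. Taxes can correct this. Suppose that each user minimizes its latency plus α times the tax it pays, where the sensitivity α varies between users. Cole, Dodis, and Roughgarden [2] showed that one tax per edge suffices to make the minimum-latency flow $\hat f$ an equilibrium. Writing $F(\tau)$ for the equilibrium flow under taxes τ, they obtained these taxes as a fixed point of

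$$\Gamma(\tau)_e=\min\Big\{T,\ \max\Big\{0,\ \tau_e+\frac{F_e(\tau)}{\hat f_e}-1\Big\}\Big\},$$

where T is a large bound.

The map Γ also describes a policy: count the traffic, raise the tax on overused edges, lower it on underused ones, and repeat. The policy needs no knowledge of the users' sensitivities, which are hard to measure. No claim about iterating Γ is made in [2].

Can the existence theorem be improved to a convergence theorem, perhaps with smaller steps? Does convergence at least hold when users are nearly identical? And if Γ fails, which other edge-by-edge rules could succeed?

**Our Results.** We work with acyclic single-commodity networks, increasing affine latency functions, and finitely many user types. The *heterogeneity* of a population is $\alpha_{\max}/\alpha_{\min}-1$.

- Heterogeneity exponentially small in the number of edges can defeat the update, and shortening the steps does not help (Theorem 3.1). Without truncation, almost every trajectory fails to converge. With truncation, this holds for almost every trajectory that starts near a suitable optimal tax.

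- Local convergence does survive heterogeneity $(6k)^{-m}$, for k types and m edges, at any optimal tax near which F is affine (Theorem 4.1). This bound does not depend on the latency coefficients or on $\hat f$. For two types, the threshold for local convergence at such taxes is therefore $2^{-\Theta(m)}$.

- We allow each edge to run any smooth rule with finite-dimensional memory, tailored to its latency function and target flow. Unless all edges have the same first-order response to excess latency, the rule is unstable on some instance, possibly one with a large traffic rate (Theorem 5.2). This holds for any two distinct sensitivities.

**Related Work.** When the population is known and has finitely many types, optimal taxes can be computed by linear programming [2, 4, 7, 13]. For identical users the equilibrium flow is a monotone function of the taxes. Convergent trial-and-error schemes include that of Yang et al. [14], and Maheshwari et al. [8] adapt marginal cost tolls over time. Bhaskar et al. [1] give a centralized method that enforces a target flow for identical users with polynomially many observations.

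For heterogeneous users, the closest work we know is that of Jalota et al. [6]. They adjust tolls in proportion to excess flow and prove regret bounds, in a model with capacities and *constant* latencies. Our examples show that this kind of update can be unstable once latencies depend on congestion. The adaptive scheme of [15] uses aggregate flows but assumes that the distribution of values of time is known.

Our questions have classical counterparts. Scarf [12] showed that price adjustment can fail in exchange economies, Saari and Simon [11] studied the information a convergent price mechanism needs, and Hart and Mas-Colell [5] ruled out uncoupled dynamics for general games. Our setting is far more constrained: users differ in a single number, the equilibrium solves a convex program, and the target must minimize total latency.

We borrow several ideas. Section 3 rests on the fact, due to Epstein [3], that passive resistor–capacitor circuits can amplify voltage. Our ring networks are a cyclic variant of Roughgarden's Braess graphs [10]. Certifying instability by the sign of a determinant is familiar from decentralized control [9]. Steep outer edges, which we use in Section 5, also appear in [16], in an example where the users' own best-response dynamics diverge.

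**Organization.** Section 2 gives the model and a small example. Section 3 presents the main construction and Section 4 the matching bound. Section 5 treats general rules. The two longest proofs are in the appendices.

## 2 Preliminaries

**Networks and Flows.** Let $G=(V,E)$ be a directed acyclic graph with m edges, each lying on a path from the source s to the sink t. A *path* always means an s-t path, and $\sigma_P=\sum_{e\in P}\sigma_e$. Edge e has latency $\ell_e(x)=a_ex+b_e$, with $a_e>0$ and $b_e\ge0$. We put $D=\mathrm{diag}(a_e)$.

There are k types of users, with sensitivities $0<\alpha_1<\dots<\alpha_k$ and positive masses. Type i routes its mass as an s-t flow $f^i$. The total flow $f=\sum_if^i$ has total latency $L(f)=\sum_ef_e\ell_e(f_e)$. We call these data an *instance* if the unique minimizer $\hat f$ of L is positive on every edge. Instances with one unit of traffic are well behaved in the sense of [2, §3.1].

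The *externality* of e is $\theta_e=a_e\hat f_e$. A positive flow $\hat f$ is optimal exactly when the marginal costs $\ell_e(\hat f_e)+\theta_e$ have the same sum on every path. Consequently

$$L(f)-L(\hat f)=\sum_e a_e(f_e-\hat f_e)^2. \tag{1}$$

Let $Z(H)$ be the space of signed circulations supported on $H\subseteq E$, and let $Z=Z(E)$. Its orthogonal complement $Z^\perp$ consists of the potential differences $(\pi_w-\pi_v)_{(v,w)\in E}$. We extend these spaces and the dot product complex-linearly when needed.

**Nash Flows.** Taxes $\tau\in\mathbb R^E$ may have either sign. A flow is *Nash* if each type i uses only shortest paths for the lengths $\ell_e(f_e)+\alpha_i\tau_e$. Nash flows are the minimizers of the convex function

$$\sum_e\int_0^{f_e}\ell_e(x)\,dx+\sum_i\alpha_i\,\tau\cdot f^i.$$

They therefore exist and share one total flow $F(\tau)$. Adding an element of $Z^\perp$ to τ does not change $F(\tau)$.

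**Definition 2.1** A tax $\tau^*$ is *optimal* if $F(\tau^*)=\hat f$. An optimal tax is

(a) *regular* if $F(\tau)=\hat f+J(\tau-\tau^*)$ near $\tau^*$ for some matrix J;

(b) *strict* if it has a Nash flow, with $f^i$ of support $H_i$, such that every shortest path for type i lies in $H_i$ and $Z=Z(H_1)\oplus\dots\oplus Z(H_k)$.

The matrix J is governed by the following conditions on a change σ in taxes and a change x in flow:

$$x\in\sum_iZ(H_i),\qquad z\cdot(Dx+\alpha_i\sigma)=0\quad\text{for all } i \text{ and all } z\in Z(H_i). \tag{2}$$

**Proposition 2.2** *The map F is Lipschitz. At a regular optimal tax there are edge sets $H_i$ such that $x=J\sigma$ satisfies (2) for every σ.*

*Proof.* Fix edge sets $H_1,\dots,H_k$. Consider the tuples $(\tau,(f^i),(\pi^i))$ in which $f^i$ is a flow of the right value supported in $H_i$, and

$$\ell_e(f_e)+\alpha_i\tau_e\ge\pi^i_w-\pi^i_v\qquad\text{for } e=(v,w),$$

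with equality on $H_i$. These tuples form a polyhedron. The graph of F is the union of the projections of these finitely many polyhedra. A function with a convex graph is affine. So finitely many closed polyhedra cover $\mathbb R^E$, with F affine on each, and F is Lipschitz.

One of these polyhedra contains an open subset of the neighborhood in Definition 2.1(a). Subtracting tuples lying over two points of that subset gives (2) for small σ. Linearity gives it for all σ. ∎

**Proposition 2.3** *A strict optimal tax $\tau^*$ is regular, and $J\sigma$ is the unique solution of (2). Moreover, there is $c_0>0$ such that, for every $\tau\in\mathbb R^E$,*

$$\|F(\tau)-\hat f\|<c_0\quad\Longrightarrow\quad F(\tau)-\hat f=J(\tau-\tau^*).$$

*Proof.* Since the sum is direct, (2) is a square linear system. For σ = 0 it forces $x\cdot Dx=0$, so it always has a unique solution. Write this solution as $\sum_ix^i$ with $x^i\in Z(H_i)$. For small σ, the flow $f^i+x^i$ still has support $H_i$. The paths in $H_i$ remain equally long for type i, and the other paths remain longer. This flow is therefore Nash for $\tau^*+\sigma$, which proves the first sentence.

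By (2), J has kernel $Z^\perp$, and hence range Z. So if $F(\tau)$ is close enough to $\hat f$, it equals $F(\tau')$ for some τ′ near $\tau^*$ that has a Nash flow $(g^i)$ with supports $H_i$. Let $(h^i)$ be Nash for τ, and let ℓ be the common vector of latencies. Since $\sum_i(h^i-g^i)=0$,

$$\sum_i(\ell/\alpha_i+\tau)\cdot(h^i-g^i)=\sum_i(\ell/\alpha_i+\tau')\cdot(h^i-g^i)\ge0 .$$

Every term on the left is at most zero, so all of them vanish, and $(g^i)$ is also Nash for τ. Both $\ell+\alpha_i\tau$ and $\ell+\alpha_i\tau'$ are then orthogonal to $Z(H_i)$. Hence $\tau-\tau'\in Z^\perp$, and $F(\tau)-\hat f=J(\tau'-\tau^*)=J(\tau-\tau^*)$. ∎

We construct optimal taxes for two types as follows.

**Lemma 2.4** *Fix a path $P_0$. Suppose $\tau_P-\tau_{P_0}$ equals $(\theta_P-\theta_{P_0})/\alpha_1$ when $\theta_P\ge\theta_{P_0}$, and $(\theta_P-\theta_{P_0})/\alpha_2$ otherwise. At the flow $\hat f$, the shortest paths for type 1 are exactly those with $\theta_P\ge\theta_{P_0}$. The shortest paths for type 2 are exactly those with $\theta_P\le\theta_{P_0}$.*

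*Proof.* All paths have equal marginal cost. So for type i, the length of P minus that of $P_0$ is $\alpha_i(\tau_P-\tau_{P_0})-(\theta_P-\theta_{P_0})$. This is zero on the stated paths and positive on the others. ∎

**Tax Adjustment.** A *schedule* is a sequence of positive step sizes $\eta_0,\eta_1,\dots$, fixed in advance, with infinite sum. For a positive diagonal *gain matrix* K, we study the iteration

$$\tau^{\nu+1}=\tau^\nu+\eta_\nu K\big(F(\tau^\nu)-\hat f\,\big). \tag{3}$$

The *truncated* iteration clips every coordinate to $[0,T]$ after each step. The map Γ is the truncated step with η = 1 and gain $\hat K=\mathrm{diag}(1/\hat f_e)$. The bounds allowed in [2] are $T\ge3|V|^3\ell_{\max}/\alpha_1$, where $\ell_{\max}=\max_e\ell_e(1)$.

**Ring Networks.** The *ring of order* $n\ge2$ has junctions $w_j$, indexed modulo 2n. An *outer link* joins s to each even junction, and each odd junction to t. *Middle link* j joins $w_j$ and $w_{j+1}$ and is directed from the even junction to the odd one. Each link is a chain of one or more edges.

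There are 2n paths $P_j$, one through each middle link. The circulations are the vectors $\sum_ju_j\mathbf 1_{P_j}$ with $\sum_ju_j=0$, so the vectors $\mathbf 1_{P_j}-\mathbf 1_{P_0}$, $j\ne0$, form a basis of Z.

Suppose $\theta_{P_j}\ne\theta_{P_0}$ for all $j\ne0$. Give type 1 the flow on the paths of larger externality than $P_0$, and give type 2 the flow on those of smaller externality. Give each type half the flow on $P_0$. With these masses, any tax as in Lemma 2.4 is a strict optimal tax.

**Example 2.5** Take the ring of order 2 with one edge per link, so m = 8. The outer edges at $w_0$ and $w_1$ have slope 2, and all other edges have slope 1. Let $\alpha_1=1$ and $\alpha_2=8$. Choose the constant terms of the middle edges so that the optimal path flows are (δ, 2, 1, 2), where 0 < δ < 1/3.

The path externalities are (8+5δ, 9+2δ, 7, 9+2δ). We thus obtain a strict optimal tax at which type 1 uses $P_0,P_1,P_3$ and type 2 uses $P_0,P_2$.

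Now change the path flows by (1/2, −3/2, 5/2, −3/2). The path latencies change by (−7/2, −5/2, 9/2, −5/2). Relative to $P_0$, the paths $P_1$ and $P_3$ become slower by $\alpha_1$, and $P_2$ becomes slower by $\alpha_2$. This solves (2) for a unit tax increase on middle edge 0. So *raising the tax on this edge attracts traffic to it*.

The matrix J does not depend on δ, so $\mathrm{tr}(\hat KJ)=1/(2\delta)+O(1)$. For small δ, the matrix $\hat KJ$ therefore has an eigenvalue with positive real part. By Lemma 3.2 below, the small-step iteration fails from almost every starting point.

## 3 Divergence with Nearly Identical Users

The two types in Example 2.5 are far apart. In this section we bring them exponentially close together.

**Theorem 3.1** *There are constants $\varepsilon_0,C>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is an instance with one unit of traffic, sensitivities 1 and 1+ε, at most $C\log_2(1/\varepsilon)$ edges, and a strict optimal tax. For this instance there is c > 0 such that the following hold for the gain $\hat K$ and every schedule with steps at most 1.*

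*(a) For almost every $\tau^0\in\mathbb R^E$, iteration (3) has $L(F(\tau^\nu))\ge L(\hat f)+c$ infinitely often.*

*(b) For every $T\ge3|V|^3\ell_{\max}/\alpha_1$, the same holds for the truncated iteration, for almost every $\tau^0$ in a neighborhood of some optimal tax in $(0,T)^E$. In particular, it holds for the iterates of Γ.*

### 3.1 From an Eigenvalue to Divergence

**Lemma 3.2** *Suppose that, at a strict optimal tax, KJ has an eigenvalue λ with Re λ > 0. Let Λ be a Lipschitz constant of KF. There is c > 0 such that, for every schedule with steps at most 1/(2Λ) and almost every $\tau^0$, iteration (3) has $L(F(\tau^\nu))\ge L(\hat f)+c$ infinitely often.*

*Proof.* Let ψ be a left eigenvector for λ, and put $y_\nu=\psi\cdot(\tau^\nu-\tau^*)$. Suppose that $\|F(\tau^\nu)-\hat f\|<c_0$ for all $\nu\ge\nu_0$. For these ν, Proposition 2.3 gives

$$\lambda y_\nu=\psi\cdot K(F(\tau^\nu)-\hat f),\qquad y_{\nu+1}=(1+\eta_\nu\lambda)\,y_\nu .$$

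The first equation shows that $y_\nu$ is bounded. But $\prod_\nu|1+\eta_\nu\lambda|=\infty$, so $y_{\nu_0}=0$. This confines $\tau^{\nu_0}$ to a proper affine subspace.

Each step of (3) shrinks distances by a factor of at most 2. It therefore has a Lipschitz inverse, and preimages of null sets are null. Taking the union over $\nu_0$, the starting points in question form a null set. By (1), we may take $c=c_0^2\min_ea_e$. ∎

To handle truncation, define the *spread* $\mathrm{sp}(\tau)=\max_P\tau_P-\min_P\tau_P$. It is a seminorm that vanishes exactly on $Z^\perp$.

**Lemma 3.3** *Fix an instance with one unit of traffic, a gain matrix K, and a number $C_0$. There is a number ϱ such that every run of (3) with $\mathrm{sp}(\tau^0)\le C_0$ and steps at most 1 satisfies $\|\tau^\nu-\tau^0\|_\infty\le\varrho$ for all ν.*

*Proof.* Latencies are bounded, so every path used by a Nash flow has tax at most $\min_P\tau_P+C_1$, for a constant $C_1$. On the other hand, $\hat f$ can be decomposed so that a most expensive path carries at least $c_1=\min_e\hat f_e$. Thus

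$$\tau\cdot(F(\tau)-\hat f)\le C_1-c_1\,\mathrm{sp}(\tau).$$

Put $\sigma^\nu=\tau^\nu-\tau^0$ and $x^\nu=F(\tau^\nu)-\hat f$. Then $|\tau^0\cdot x^\nu|\le C_0$, and $x^\nu$ is bounded. So $\Phi_\nu=\sigma^\nu\cdot K^{-1}\sigma^\nu$ satisfies

$$\Phi_{\nu+1}-\Phi_\nu=\eta_\nu\big(2\sigma^\nu\cdot x^\nu+\eta_\nu\,x^\nu\cdot Kx^\nu\big)\le\eta_\nu\big(C_2-2c_1\,\mathrm{sp}(\sigma^\nu)\big)$$

for a constant $C_2$. Now $\sigma^\nu\in KZ$, and sp is a norm on KZ because $KZ\cap Z^\perp=\{0\}$. So Φ can increase only while it is below a constant, and then by at most $C_2$. ∎

### 3.2 An Amplifying Network

The key step is the following.

**Lemma 3.4** *For every sufficiently small ε > 0, there is an instance with one unit of traffic, sensitivities 1 and 1+ε, and O(log(1/ε)) edges, that has a strict optimal tax at which $\hat KJ$ has an eigenvalue with positive real part.*

*Proof of Theorem 3.1.* Take the instance of Lemma 3.4. Multiplying all latencies by μ > 0 replaces $F(\tau)$ by $F(\tau/\mu)$ and leaves $\hat f$ unchanged. We may therefore assume that $\hat KF$ is 1/2-Lipschitz. Lemma 3.2 now gives (a).

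Number the vertices in topological order, and let $p_e\ge1$ be the number of the head of e minus that of its tail. Then $p\in Z^\perp$. Apply Lemma 3.3 with $C_0=\mathrm{sp}(\tau^*)+2m$. Add a multiple of p to $\tau^*$ to obtain an optimal tax $\tau^\circ$ whose coordinates all exceed ϱ+1.

If $T>\|\tau^\circ\|_\infty+\varrho+1$, then no run with $\|\tau^0-\tau^\circ\|_\infty<1$ is ever truncated, so (a) applies to these runs. Finally, add a large multiple of $p_e$ to each $b_e$. This changes neither F, nor $\hat f$, nor (1). It does raise $\ell_{\max}$, so that every T allowed in (b) is large enough. ∎

Lemma 3.4 is proved in Appendix A, and we describe the idea here. Near an optimal tax, a population of identical users behaves like an electrical circuit. Excess flow is current, and each edge is a resistor $a_e$ in series with a capacitor $\hat f_e$, whose voltage is the change in tax. Such a circuit is passive, which explains convergence.

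A passive circuit can nonetheless amplify an oscillating voltage. We use a four-edge stage whose gain is slightly above 1, and cascade n copies to get a gain exponential in n. The second user type is indifferent between just two paths. One spans the input of the cascade, and the other passes through its output. This indifference feeds a fraction of order ε of the output back to the input. When n is of order log(1/ε), the feedback sustains a growing oscillation.

**Remark 3.5** The constant c depends on the instance and may be very small, and the optimal flows in the construction span many orders of magnitude. Theorem 3.1 rules out convergence. It does not assert a large loss of efficiency.

## 4 Local Convergence with Exponentially Small Heterogeneity

One might expect that sufficiently extreme coefficients would let a fixed network amplify any heterogeneity, however small. We show that they cannot.

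Call an optimal tax *attracting* for K if it has a neighborhood U, and there is $\bar\eta>0$, such that (3) converges to an optimal tax from every point of U, under every schedule with steps at most $\bar\eta$.

**Theorem 4.1** *In an instance with m edges, k types, and heterogeneity $\varepsilon\le(6k)^{-m}$, every regular optimal tax is attracting for every gain matrix K.*

*Proof.* Take the sets $H_i$ of Proposition 2.2 and let $W=\sum_iZ(H_i)$. We may assume $W\ne\{0\}$, since otherwise J = 0. While the taxes stay near $\tau^*$, the error $x^\nu=F(\tau^\nu)-\hat f$ lies in W and satisfies $x^{\nu+1}=(I+\eta_\nu JK)x^\nu$.

It suffices to show that every eigenvalue of JK on W has negative real part. Indeed, W then has a Euclidean norm with $\|(I+\eta JK)x\|\le(1-c\eta)\|x\|$ for some c > 0 and all small η. It follows that $x^\nu\to0$ and $\sum_\nu\eta_\nu\|x^\nu\|\le\|x^0\|/c$. So taxes that start close enough to $\tau^*$ stay close and converge to an optimal tax.

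Suppose, then, that $JKx=\lambda x$ with $0\ne x\in W$ and Re λ ≥ 0. By conjugating, we may assume Im λ ≥ 0. Applying (2) with σ = Kx gives

$$z\cdot(\lambda D+\alpha_iK)x=0\qquad\text{for all } i \text{ and all } z\in Z(H_i). \tag{4}$$

Each $Z(H_i)$ has a basis of fundamental cycles, and such a basis forms a totally unimodular matrix. From the union of these bases, select a basis $z^1,\dots,z^d$ of W, where $z^j\in Z(H_{i(j)})$. Let N be the m × d matrix with these columns. Laplace expansion along the k groups of columns shows that every minor of N is an integer of absolute value at most $k^m$.

Put $w_e=\lambda a_e+\alpha_1K_e$. Then $\mathrm{Re}\,w_e\ge\alpha_1K_e>0$ and $\mathrm{Im}\,w_e\ge0$. Hence

$$\lambda a_e+\alpha_{i(j)}K_e=w_e(1+\varepsilon_{ej}),\qquad|\varepsilon_{ej}|\le\varepsilon .$$

Let $\tilde N_{ej}=N_{ej}(1+\varepsilon_{ej})$. By (4), the matrix $\tilde N^{\mathsf T}\mathrm{diag}(w)N$ is singular. We compare its determinant with that of $N^{\mathsf T}\mathrm{diag}(w)N$, on the scale

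$$\Delta=\det\big(N^{\mathsf T}\mathrm{diag}(|w|)N\big)>0 .$$

First, all the $w_e$ lie in one quadrant. So we can write

$$e^{-\mathrm i\pi/4}N^{\mathsf T}\mathrm{diag}(w)N=M_1+\mathrm iM_2,$$

where $M_1,M_2$ are real symmetric and $M_1\succeq2^{-1/2}N^{\mathsf T}\mathrm{diag}(|w|)N$. The matrix $M_1^{-1/2}M_2M_1^{-1/2}$ has real eigenvalues, so $|\det(M_1+\mathrm iM_2)|\ge\det M_1$. Thus

$$\big|\det(N^{\mathsf T}\mathrm{diag}(w)N)\big|\ge2^{-m/2}\Delta . \tag{5}$$

Second, let S be a set of d rows. Expand $\det\tilde N_S$ in the minors of $\tilde N_S-N_S$ and the complementary minors of $N_S$. This gives

$$|\det\tilde N_S-\det N_S|\le k^m\sum_{j\ge1}\binom dj^2j!\,\varepsilon^j\le k^m\big(e^{m^2\varepsilon}-1\big)\le2m^26^{-m}<2^{-m/2}.$$

Since $\det N_S$ is an integer, $|\det N_S|\le(\det N_S)^2$. The Cauchy–Binet formula now yields

$$\big|\det(\tilde N^{\mathsf T}\mathrm{diag}(w)N)-\det(N^{\mathsf T}\mathrm{diag}(w)N)\big|<2^{-m/2}\sum_S(\det N_S)^2\prod_{e\in S}|w_e|=2^{-m/2}\Delta .$$

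The first determinant is zero, so this contradicts (5). ∎

Theorems 3.1 and 4.1 determine the threshold up to the constant in the exponent.

**Corollary 4.2** *Consider the two-type instances with at most m edges that have a regular optimal tax that is not attracting for $\hat K$. Let $\varepsilon^*(m)$ be the infimum of their heterogeneities. For all large m,*

$$12^{-m}\le\varepsilon^*(m)\le2^{-m/C}.$$

**Remark 4.3** The trajectories in the proof stay near $\tau^*$. So Theorem 4.1 also holds for the truncated iteration when $\tau^*\in(0,T)^E$. We do not know whether heterogeneity $2^{-O(m)}$ guarantees convergence from distant starting points, or at optimal taxes that are not regular.

## 5 General Local Rules

We now ask whether a different rule could replace Γ. We allow the rule to be nonlinear, to depend on the current tax, and to remember the past.

**Definition 5.1** A *local rule* assigns a machine to every triple (a, b, y), which describes an edge with latency ax+b and optimal flow y. The machine has a state ξ in a finite-dimensional real space. In each round it charges a tax π(ξ), observes the equilibrium flow x on its edge, and moves to the state φ(ξ, x).

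For each z > 0, the machine has a designated *rest state* ξ with π(ξ) = z and φ(ξ, y) = ξ. The maps π and φ are continuously differentiable near ξ and (ξ, y), respectively.

We call X = (a, b, y, z) a *profile*. At its rest state, put $A=\partial_\xi\varphi$, $B=\partial_x\varphi$, and $O=\partial_\xi\pi$. The numbers

$$\kappa_j(X)=OA^jB,\qquad j\ge0,$$

give the first-order effect of one round's excess flow on the tax charged j+1 rounds later. A unit of excess flow causes an excess latency of a. We therefore call the rule *latency-driven* if the sequence $(\kappa_j(X)/a)_{j\ge0}$ is the same for all profiles X.

A positive optimal tax determines a joint rest state of all the machines. If the tax is regular, the joint update is continuously differentiable near this state.

**Theorem 5.2** *Fix $0<\alpha_1<\alpha_2$ and a local rule that is not latency-driven. There is an instance with these two sensitivities, and some total traffic rate, that has a positive strict optimal tax with an unstable rest state. Specifically, the Jacobian of the joint update has a real eigenvalue μ > 1, whose eigenvector changes the flow.*

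This instability is not caused by overshooting. If every machine moves only a fraction η of the way to its next state, the eigenvalue becomes 1+η(μ−1), which still exceeds 1.

The proof, in Appendix B, magnifies the effect in Example 2.5. In a long ring with steep outer links, a tax on middle link 0 has an arbitrarily large effect on the latency of that link. Exchanging the roles of the two types reverses the sign of this effect. Any mismatch between the responses of two profiles can thus be turned into positive feedback.

For linear rules, a single instance defeats all small schedules, as well as the usual ways of combining past observations.

**Corollary 5.3** *Fix $0<\alpha_1<\alpha_2$. Let $K_e=g(a_e,b_e,\hat f_e)>0$, where g(a,b,y)/a is not constant. There is an instance with these sensitivities, and some total traffic rate, on which both of the following hold.*

*(a) For every schedule with sufficiently small steps and almost every $\tau^0$, the flows generated by (3) do not converge to $\hat f$.*

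*(b) For every η > 0 and all real weights $p_0,\dots,p_h$ with positive sum, an optimal tax is unstable under*

$$\tau^{\nu+1}=\tau^\nu+\eta\sum_{j=0}^hp_jK\big(F(\tau^{\nu-j})-\hat f\,\big).$$

*Proof.* Apply Theorem 5.2 to the rule with π(ξ) = ξ and φ(ξ, x) = ξ + g(a,b,y)(x−y). Its Jacobian is I+KJ, so $KJ\sigma=\mu'\sigma$ for some μ′ > 0 and some real σ ≠ 0. Lemma 3.2 gives (a).

For (b), the equation $\lambda-1=\eta\mu'\sum_jp_j\lambda^{-j}$ has a root λ > 1 by the intermediate value theorem. Scale σ to be arbitrarily small. Then $\tau^\nu=\tau^*+\lambda^\nu\sigma$ solves the recursion until it leaves the neighborhood on which F is affine. ∎

The corollary covers adjustment by relative excess flow (g = 1/y, as in Γ), by absolute excess flow (g = 1), and even by relative excess latency (g = a/(ay+b)).

**Remark 5.4** The exception for latency-driven rules cannot be removed. Let K = ρD with ρ > 0. For a nonzero $x\in W$, there are i and $z\in Z(H_i)$ with $z\cdot Dx\ne0$. So (4) shows that every eigenvalue of JK on W equals some $-\rho\alpha_i$. Every regular optimal tax is then attracting, whatever the heterogeneity.

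## A Proofs from Section 3

We prove Lemma 3.4. Throughout, $\alpha_1=1$ and $\alpha_2=1+\varepsilon$.

### A.1 The Instance

Fix $n\ge2$ and a small δ > 0. The vertices are s, $v_0=t$, and $u_j,v_j$ for $1\le j\le n$. There is an edge $e_0=(s,t)$, to which we assign externality 1. The remaining 4n+2 edges come in numbered pairs.

| Pair | Edges | Externalities |
|---|---|---|
| 2j−1 | $(s,u_j)$, $(u_j,v_{j-1})$ | 19, 1 |
| 2j | $(u_j,v_j)$, $(v_j,v_{j-1})$ | 19, 1 |
| 2n+1 | $e_1=(s,v_n)$, $e_2=(v_n,t)$ | 2, 1 |

The order $s,u_1,\dots,u_n,v_n,\dots,v_0$ is topological. Define the paths

$$Q_{2j-1}=(s,u_j,v_{j-1},\dots,v_0),\qquad Q_{2j}=(s,u_j,v_j,v_{j-1},\dots,v_0),\qquad Q_{2n+1}=(e_1,e_2).$$

Let $\hat f$ send $\delta^l$ along $Q_l$ for each l, and the rest of the unit of traffic along $e_0$. The path $Q_l$ uses pair l and otherwise only earlier pairs. So each edge of pair l has $\hat f_e=\delta^l(1+O(\delta))$.

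Put $a_e=\theta_e/\hat f_e$ and $b_e=38p_e-2\theta_e\ge0$, where $p_e$ is the difference in topological position between the ends of e. The marginal cost of e is $38p_e$, a potential difference. Hence $\hat f$ is optimal, and the externalities are as assigned.

The path $Q_{2n+1}$ has externality 3, the path $e_0$ has externality 1, and every other path has externality greater than 3. Put $\tau^*_e=\theta_e$ for $e\ne e_0$, and $\tau^*_{e_0}=3-2/\alpha_2$. Let type 2 consist of the flow on $e_0$ and half the flow on $Q_{2n+1}$. Let type 1 be the rest.

By Lemma 2.4 with $P_0=Q_{2n+1}$, this flow is Nash. The shortest paths of the two types lie in their respective supports

$$H_1=E\setminus\{e_0\},\qquad H_2=\{e_0,e_1,e_2\}.$$

The space $Z(H_2)$ is spanned by one cycle through $e_0$, so $Z=Z(H_1)\oplus Z(H_2)$. Thus $\tau^*$ is strict.

### A.2 The Eigenvalue

Define

$$q(\lambda)=\frac{1+\lambda}{2+20\lambda},\qquad R(\lambda)=1-q(\lambda)^2,\qquad h_\varepsilon(\lambda)=\frac{(1+\varepsilon+\lambda)(1+2\lambda)}{\lambda}.$$

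**Lemma A.1** *Suppose the equation $\varepsilon R(\lambda)^n=h_\varepsilon(\lambda)$ has a root with positive real part. Then, for all sufficiently small δ, the matrix $\hat KJ$ has an eigenvalue with positive real part.*

*Proof.* It suffices to find λ with Re λ > 0 and a nonzero complex circulation x such that

$$\sum_ez_e\,\frac{\lambda\theta_e+\alpha_i}{\hat f_e}\,x_e=0\qquad\text{for } i=1,2\text{ and all } z\in Z(H_i). \tag{6}$$

Indeed, x and $\sigma=\hat Kx/\lambda$ then satisfy (2). Proposition 2.3 gives Jσ = x, and so $\hat KJ\sigma=\lambda\sigma$.

Let λ range over a closed disc in the open right half-plane, centered at the given root. We seek vertex potentials φ with φ(s) = 0 and φ(t) = 1 such that

$$x_e=\hat f_e\,\frac{\phi(w)-\phi(v)}{1+\lambda\theta_e},\qquad e=(v,w)\ne e_0,$$

satisfies flow conservation at every $u_j$ and $v_j$ with $j\ge1$.

Divide the equation at $u_j$ by $\delta^{2j-1}$, and the equation at $v_j$ by $\delta^{2j}$. The edges at $u_j$ are those of pair 2j−1 and one edge of a later pair. The edges at $v_j$ are those of pair 2j and some of later pairs. So as δ → 0, the coefficients converge, uniformly in λ, to those of the system

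$$\frac{\phi(u_j)}{1+19\lambda}=\frac{\phi(v_{j-1})-\phi(u_j)}{1+\lambda},\qquad\frac{\phi(v_j)-\phi(u_j)}{1+19\lambda}=\frac{\phi(v_{j-1})-\phi(v_j)}{1+\lambda}.$$

This system is triangular and nonsingular. It gives

$$\phi(v_{j-1})-\phi(u_j)=q\,\phi(v_{j-1}),\qquad\phi(v_{j-1})-\phi(v_j)=q^2\phi(v_{j-1}),$$

and hence $\phi(v_n)=R(\lambda)^n$. For small δ, the original system therefore has a unique solution, which is holomorphic in λ, and $\phi(v_n)\to R(\lambda)^n$ uniformly.

Choose $x_{e_0}$ to give conservation at t. Then x is a circulation and $x_{e_0}=O(\delta)$. Also x ≠ 0, because φ(s) ≠ φ(t).

Condition (6) holds for i = 1, since potential differences are orthogonal to circulations. For i = 2 it reads $\Psi_\delta(\lambda)=0$, where

$$\Psi_\delta(\lambda)=\frac{2\lambda+1+\varepsilon}{1+2\lambda}\,\phi(v_n)+\frac{\lambda+1+\varepsilon}{1+\lambda}\big(1-\phi(v_n)\big)-(\lambda+1+\varepsilon)\frac{x_{e_0}}{\hat f_{e_0}} .$$

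As δ → 0, we have $\hat f_{e_0}\to1$, and $\Psi_\delta$ converges uniformly to

$$\Psi(\lambda)=1+\frac{\varepsilon}{1+\lambda}-\frac{\varepsilon\lambda R(\lambda)^n}{(1+\lambda)(1+2\lambda)}=\frac{\lambda\big(h_\varepsilon(\lambda)-\varepsilon R(\lambda)^n\big)}{(1+\lambda)(1+2\lambda)}.$$

This rational function vanishes at the center of the disc. It is not identically zero, since it tends to 1 at infinity. By Hurwitz's theorem, $\Psi_\delta$ has a zero in the disc for all small δ. ∎

**Lemma A.2** *There is a constant γ > 0 such that, for all small ε and $n=\lceil\ln(1/\varepsilon)/\gamma\rceil$, the equation $\varepsilon R(\lambda)^n=h_\varepsilon(\lambda)$ has a root with positive real part.*

*Proof.* At $\lambda_0=(2+9\mathrm i)/34$ we have

$$q(\lambda_0)=\frac{1-\mathrm i}{8},\qquad R(\lambda_0)=1+\frac{\mathrm i}{32}.$$

So $\gamma=\ln|R(\lambda_0)|$ is positive.

Fix a small closed disc around $\lambda_0$ in the open right half-plane, and a holomorphic branch of log R on it. Since R is not constant, we can choose the disc so that $|\log R(\lambda)-\log R(\lambda_0)|\ge c_2>0$ on its boundary. The three factors of $h_\varepsilon$ have positive real part on the disc. Their principal logarithms therefore give a branch of $\log h_\varepsilon$ that is bounded there by a constant $C_3$, for all $\varepsilon\in(0,1]$.

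Let l be an integer nearest to $n\,\mathrm{Im}\log R(\lambda_0)/(2\pi)$. Throughout the disc,

$$\big|\,n\log R(\lambda_0)+\ln\varepsilon-2\pi\mathrm il-\log h_\varepsilon(\lambda)\big|\le\gamma+\pi+C_3 .$$

For small ε this is less than $nc_2$. The function $n(\log R(\lambda)-\log R(\lambda_0))$ vanishes at $\lambda_0$. So by Rouché's theorem,

$$n\log R(\lambda)+\ln\varepsilon-2\pi\mathrm il-\log h_\varepsilon(\lambda)$$

also has a zero in the disc. Exponentiating gives the required root. ∎

*Proof of Lemma 3.4.* Choose n by Lemma A.2, and then δ by Lemma A.1. The instance has 4n+3 = O(log(1/ε)) edges. ∎

## B Proofs from Section 5

*Proof of Theorem 5.2.* We fix a finite list of profiles, build a ring from them, and show that a characteristic polynomial takes a negative value.

*The profiles.* By assumption, two profiles have different sequences $(\kappa_j/a)$. Any profile with a larger flow than both has a sequence that differs from at least one of these. So there are profiles

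$$X=(a,b,y,z),\qquad Y=(a_Y,b_Y,y_Y,z_Y),$$

with different sequences and with $y'=y_Y-y>0$. Define

$$X'=(ay/y',\,b,\,y',\,z),\qquad X''=(ay/y_Y,\,b,\,y_Y,\,z).$$

The profiles X, X′, X″ have the same externality, marginal cost, and tax.

We also use six *tuning* profiles, one for each flow in {y, y′} and each externality θ ∈ {1, 2, 3}. The constant term is 6−2θ, so the marginal cost is always 6. The tax is $2/\alpha_1-1/\alpha_2$, $2/\alpha_1$, or $3/\alpha_1$, for θ = 1, 2, 3 respectively.

For each of these ten profiles, consider the transfer function

$$c(\lambda)=O(\lambda I-A)^{-1}B=\sum_{j\ge0}\kappa_j\lambda^{-j-1},$$

where the series converges for large λ. Fix a real λ > 1 that exceeds the spectral radii of all ten matrices A. Take it so large that $\rho=c_Y(\lambda)/a_Y$ satisfies

$$|\rho|\alpha_2<1\qquad\text{and}\qquad\gamma_X:=c_X(\lambda)-\rho a\ne0 .$$

This is possible because $c_X/a$ and $c_Y/a_Y$ are different rational functions that vanish at infinity. The numbers $\beta_i=\alpha_i/(1+\rho\alpha_i)$, for i = 1, 2, are distinct. Name the two types "even" and "odd" in such a way that

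$$\gamma_X(\beta_{\rm odd}-\beta_{\rm even})<0. \tag{7}$$

*The instance.* Take the ring of order n, with flow y on each even path and y′ on each odd path. Every outer link then carries $y_Y$. For a large integer M, fill the links as follows.

- Every outer link has M edges of profile Y. For odd j ≠ 1, the outer link at $w_j$ also has n edges of profile X″.
- Middle link 0 has n edges of profile X, and middle link 1 has n edges of profile X′.
- Every middle link also has one tuning edge of the appropriate flow. On link 0 its externality is 2. Each link j ≠ 0 is assigned to the type named by the parity of j. Its tuning edge has externality 3 if this is type 1, and externality 1 if this is type 2.

Every path contains 2M edges of profile Y, n edges of profile X, X′ or X″, and one tuning edge. So all paths have equal marginal cost, and the flow is optimal. The taxes in the profiles are positive and satisfy Lemma 2.4. With the masses described in Section 2, they form a strict optimal tax.

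*The characteristic polynomial.* Now let A, B, O be the block-diagonal matrices formed from all the machines. The Jacobian of the joint update is A+BJO. With $C=\mathrm{diag}(c_e(\lambda))$,

$$\det(\lambda I-A-BJO)=\det(\lambda I-A)\,\det(I-JC).$$

The first factor is positive, by the choice of λ. We will make the second negative. The characteristic polynomial then has a real root μ > λ. A corresponding eigenvector ξ has $JO\xi\ne0$, because μ is not an eigenvalue of A. This will prove the theorem.

The range of JC lies in Z, so we may compute $\det(I-JC)$ on Z. Let N be the matrix whose columns are the basis vectors $z^j=\mathbf 1_{P_j}-\mathbf 1_{P_0}$, for $1\le j<2n$. Write $C=\rho D+Q$, where Q is diagonal and vanishes on the edges of profile Y. Put

$$\bar D=N^{\mathsf T}DN,\qquad\bar Q=N^{\mathsf T}QN.$$

Let S be the diagonal matrix whose jth entry is the sensitivity of the type that uses $P_j$.

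By (2), every $x\in Z$ satisfies $z^j\cdot D(I-JC)x=z^j\cdot(D+S_{jj}C)x$. So the matrix of I−JC in this basis is

$$\bar D^{-1}\big((I+\rho S)\bar D+S\bar Q\big).$$

Since $\det(I+\rho S)>0$, its determinant has the same sign as

$$\det\big(I+\beta\,\bar Q\,\bar D^{-1}\big),\qquad\text{where }\beta=(I+\rho S)^{-1}S. \tag{8}$$

*The limit.* Fix n and let M → ∞. The matrix $\bar Q$ does not depend on M. Also $\bar D=\bar D_0+M\bar D_1$, where $\bar D_0$ is positive definite and $\bar D_1$ is positive semidefinite.

The kernel of $\bar D_1$ corresponds to the circulations that vanish on all outer links. These are the multiples of

$$\omega=\sum_{j=0}^{2n-1}(-1)^j\mathbf 1_{P_j}=Nv,\qquad\text{where } v_j=(-1)^j.$$

Diagonalizing $\bar D_0$ and $\bar D_1$ simultaneously shows that $\bar D^{-1}\to vv^{\mathsf T}/a_{\rm mid}$. Here $a_{\rm mid}=\omega\cdot D\omega$ is the sum of the slopes on all middle links.

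Let $\gamma_j$ be the sum of the entries of Q along middle link j. Then

$$(\bar Qv)_j=z^j\cdot Q\omega=(-1)^j\gamma_j-\gamma_0 .$$

There are n odd and n−1 even indices $j\ge1$. So (8) tends to

$$1+\frac{v^{\mathsf T}\beta\bar Qv}{a_{\rm mid}}=1+\frac1{a_{\rm mid}}\Big[\sum_{j=1}^{2n-1}\beta_{jj}\gamma_j+\gamma_0\big(n\beta_{\rm odd}-(n-1)\beta_{\rm even}\big)\Big].$$

The profiles and λ were fixed before n. Hence $a_{\rm mid}=\Theta(n)$, the sum in brackets is O(n), and $\gamma_0=n\gamma_X+O(1)$. The limit therefore equals

$$\frac{n^2\gamma_X(\beta_{\rm odd}-\beta_{\rm even})+O(n)}{a_{\rm mid}},$$

which is negative for large n, by (7). Fix such an n, and then take M large enough that (8) is negative. ∎
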